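# One Shared Parameter Lets Policy Gradient Play Nearly Maximize the Potential in Large Local Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy gradient play in a Markov potential game can stop at a poor stationary point. We show that coupling the policies through one scalar removes this obstacle in large games with local interactions. We assume smooth policies with compact parameter sets, bounded influence between agents, and interactions that can be cut into bounded blocks at small cost, as on lattices. State and action spaces are general. For every $\varepsilon>0$ we construct a payoff-independent reparametrization in which each agent holds private parameters, fixed random seeds, and one scalar that is averaged over the network. With probability $1-O(1/N)$, the gradient flow of $N$ agents brings the potential within $\varepsilon N$ of its maximum over the original policy class, in a time independent of $N$. A sampled version with local averaging has a corresponding guarantee in expectation. In contrast, on some of these games, gradient flow with any independent parametrization attains only an arbitrarily small fraction of the maximum. The constants in the construction are very large.

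***Index Terms*—** Game theory, reinforcement learning, distributed algorithms, global optimization

## 1. INTRODUCTION

In many multi-agent reinforcement learning problems, a large population learns to act in an unknown environment, and each agent directly affects only a few others. When the incentives admit a potential, policy gradient play is gradient ascent on that potential. It then inherits the weakness of gradient ascent, since the stationary point it reaches can be far worse than the best one. Aydın and Eksin [1] proposed *networked* policies, which also depend on parameters received from other agents, and studied their convergence to stationary points. Independent policies have guarantees of the same kind. We ask whether networking can provably improve the outcome.

We show that it can, and that one shared scalar is enough. In our policy class, increasing this scalar has two effects. It moves every policy along a fixed random direction, and it releases a gradient step stored in the private parameters. The scalar is itself trained, so it advances only when the stored steps pay for the random moves across the whole population. The policies then follow a Langevin diffusion whose temperature adjusts itself (Lemma 2). Small groups of agents cross barriers while the total potential keeps increasing. An entropy argument shows that, under local interactions, this process cannot freeze far below the optimum (Lemma 3). Gradient play therefore nearly maximizes the potential in large populations (Theorems 1 and 2). Neither the coupling nor the locality can be dropped (Theorem 3).

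Existing analyses of gradient play in Markov potential games give convergence to Nash equilibria [2–4], and strict equilibria are locally attracting whatever their quality [3]. Guarantees on quality need further structure, such as smoothness in the price-of-anarchy sense [5]. In networked systems [6], global guarantees are known for entropy-regularized objectives under restrictions on the interaction strength [7]. We need neither weak interactions nor regularization.

Near-optimal profiles in local systems can be found by other means, including block decomposition [8, 9] and dynamics with persistent noise [10–12]. Our contribution is that deterministic ascent on the unmodified potential finds them, and that it needs communication to do so. We borrow the idea of sampling at nearly constant energy from [13], the configurational temperature from [14], and the free-energy method from [15]. Earlier work shows that designed architectures let gradient descent emulate other algorithms [16], and that an added unit can remove bad local minima of a regularized loss [17]. Our policy class contains no solver and does not know the interaction graph.

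## 2. MARKOV POTENTIAL GAMES WITH LOCAL INTERACTIONS

There are $N$ agents, with arbitrary measurable state and action spaces. Given the state $s$, the agents draw their actions independently from *base policies* $\pi_i(\cdot|s,y_i)$. Each base policy is 1-periodic in every coordinate of $y_i\in\mathbb R^d$. Any smooth class with parameters in a box takes this form after composition with a smooth periodic map onto the box. For a fixed initial distribution and $\gamma\in(0,1)$, agent $i$ has the value
$$u_i(y)=\mathbb E\sum_{t\ge0}\gamma^t r_i(s_t,a_t).$$

**Definition 1 (Differentiable Markov potential game [1])** *The game has potential $\Phi$ if $\Phi$ is a periodic $C^3$ function with $\nabla_i u_i=\nabla_i\Phi$ for all $i$.*

Games with a common reward are the basic example. We index the $n=dN$ scalar coordinates of $y$ by $j$, and write
$$\phi=\Phi/n,\qquad \phi^*=\max\phi,\qquad F=\nabla\Phi .$$

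**Assumption 1 (Bounded influence)** *For some $L\ge1$ and every $j$,*
$$\|\partial_j\Phi\|_\infty\le L,\qquad \sum_{j'}\|\partial_{jj'}\Phi\|_\infty\le L,\qquad \sum_{j',j''}\|\partial_{jj'j''}\Phi\|_\infty\le L .$$

**Assumption 2 (Locality)** *For every $\chi>0$, the coordinates can be partitioned into blocks of size at most $K(\chi)$ so that*
$$\sum_j c_j\le\chi n,\qquad\text{where } c_j=\sum_{j'\text{ outside the block of }j}\|\partial_{jj'}\Phi\|_\infty .$$

Our constants depend on the game only through $d$, $L$ and the function $K$. The agents need not know the partitions. By the separator theorem [8], both assumptions hold when $\Phi$ is a sum of uniformly smooth edge terms on a planar graph of bounded degree. They also hold in networked Markov models of the type studied in [6].

**Lemma 1** *Place the agents on a graph whose balls of radius $r$ contain at most $v(r)$ agents, where $r^{-1}\log v(r)\to0$. Suppose that:*

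- *the state consists of local states, which are updated independently given $(s,a)$;*
- *agent $i$'s transition kernel and reward $r_i\in[0,1]$ depend only on the states and actions of $i$ and its neighbors;*
- *its policy depends only on those states, and has a density whose $y_i$-derivatives up to order four are bounded in $L^1$ by $C_0$, uniformly in $s$ and $y_i$.*

*If the game has a potential, or if all rewards are replaced by their sum, then Assumptions 1 and 2 hold with $L$ and $K$ depending only on $v,\gamma,d,C_0$.*

All proofs are in Section 7. For vectors we use the normalized inner product $\langle x,x'\rangle=\frac1n\sum_jx_jx_j'$, its norm $\|\cdot\|$, and the normalized norm $\|\cdot\|_3$. We also set
$$G(y)=\|F(y)\|^2,\qquad \Lambda(y)=\tfrac1n\Delta\Phi(y),\qquad g(\beta,y)=\beta G(y)+\Lambda(y).\tag{1}$$
Under Assumption 1 we have $G\le L^2$, $|\Lambda|\le L$ and $\phi^*-\min\phi\le L$. The maps $\phi,F,G,\Lambda$ are all $2L^2$-Lipschitz for $\|\cdot\|$.

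## 3. POLICY GRADIENT PLAY WITH ONE SHARED PARAMETER

The policy class has four constants: $h,\kappa>0$, $R\ge2$ and an integer $M$. Fix a smooth function $b$ with $b=0$ on $(-\infty,0]$, $b'>0$ on $(0,3)$, and $b=1$ on $[3,\infty)$. Put $b_k(z)=b(z-2k)$.

Let $\omega$ be smooth, positive, nondecreasing and constant near $\pm\infty$, with $\omega=R^k$ on $[2k,2k+\frac32]$ for $0\le k<M$. Define $Z:\mathbb R\to\mathbb R$ by
$$Z'=\sqrt{\omega(Z)/(d\kappa h)},\qquad Z(0)=1 .$$

Agent $i$ draws private *seeds* once, before learning. The seed $x_{0,i}$ is uniform on $[0,1]^d$. The seeds $\xi_{k,i}\in\mathbb R^d$, $0\le k<M$, have standard Gaussian coordinates clipped to $[-1/h,1/h]$. All seed coordinates are independent.

The agent's trainable parameters are $\theta_i=(\theta_{k,i})_{k<M}\in\mathbb R^{dM}$ and a scalar $w_i$. It plays the base policy with
$$y_i=x_{0,i}+\sum_{k=0}^{M-1}\Big[\sqrt{hR^k}\,b_k(z)^2\,\theta_{k,i}+\sqrt{2h}\,b_k(z)\,\xi_{k,i}\Big],\qquad z=Z(w_i).\tag{2}$$
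Only the scalars $w_i$ are communicated. They are averaged with the weights $W$ of a communication network.

**Algorithm 1** Policy gradient play with one shared parameter

1. Each agent draws its seeds and sets $\theta_i=0$, $w_i=0$.
2. **for** $t=1,2,\dots$ **do**, for all agents $i$ in parallel:
   - Play the policy (2) and form an estimate $\hat F_i$ of $\nabla_iu_i(y)$.
   - Send $\tilde w_i=w_i+\alpha(\partial y_i/\partial w_i)^\top\hat F_i$ to the neighbors.
   - Update $\theta_i\leftarrow\theta_i+\alpha(\partial y_i/\partial\theta_i)^\top\hat F_i$.
   - Update $w_i\leftarrow\sum_{i'}W_{ii'}\tilde w_{i'}$.

With exact gradients, exact averaging and vanishing step size, all $w_i$ equal a common value $w$. The parameters then follow the flow
$$\dot\theta=\nabla_\theta\Phi,\qquad \dot w=\tfrac1N\,\partial_w\Phi,\qquad \theta(0)=0,\quad w(0)=0.\tag{3}$$
Its vector field grows at most linearly, so it exists for all times $\tau\ge0$. The potential is nondecreasing along it.

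For a common reward, (3) is the continuous-time form of the networked gradient play of [1], with policies that depend on the others through $w=\frac1N\sum_iw_i$. In a general potential game, it arises when each agent differentiates its value through its own policy only, as in Algorithm 1.

## 4. CONVERGENCE TO A NEAR-MAXIMIZER OF THE POTENTIAL

Put $\rho=b^2$, $\rho_k=b_k^2$ and $v_k=\sqrt{R^k/h}\,\theta_k$. Stacking the agents' vectors, (2) and (3) become
$$y=x_0+\sum_k\big[h\rho_k(z)v_k+\sqrt{2h}\,b_k(z)\xi_k\big],\qquad \dot v_k=R^k\rho_k(z)F(y),\qquad \dot z=\frac{\omega(z)}{\kappa h}\langle F(y),\partial_zy\rangle.\tag{4}$$

Let $\tau_0=0$, and for $k\ge1$ let $\tau_k$ be the first time at which $z=2k$. We call $[\tau_k,\tau_{k+1}]$ *stage $k$*. If this stage ends, define
$$\beta_k=R^k\int_{\tau_k}^{\tau_{k+1}}\rho_k(z)\,d\tau,\qquad x_{k+1}=x_k+h\,v_k(\tau_{k+1})+\sqrt{2h}\,\xi_k .$$
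Otherwise set $x_{k+1}=0$. Constants in terms such as $O(\sqrt h)$ never depend on $h$, $R$ or $n$, and vector errors are measured in $\|\cdot\|$.

The next lemma shows that each stage performs one Langevin step, provided the gradient has not become small.

**Lemma 2** *Let Assumption 1 hold. Fix $q\in(0,1]$ and put $\bar\beta=1+(L+1)/q$. There is $C_1=C_1(L,q)$ such that, for every small enough $\eta>0$, there are $\kappa$ and $\sigma_*$ with the following property.*

*Let $h$ be small enough, let $M$ be arbitrary, and let $R$ be large enough, with thresholds independent of $n$. Then, with probability at least $1-C/n$ for some $C$ independent of $n$, the following holds for every $k<M$. If $G(x_l)\ge q$ for all $l\le k$, then $\tau_{k+1}-\tau_k\le\sigma_*R^{-k}$ and*
$$y(\tau_k)=x_k+O(\sqrt h),\qquad x_{k+1}=x_k+h\beta_kF(x_k)+\sqrt{2h}\,\xi_k+O(h^{3/2}),\tag{5}$$
$$0\le\beta_k\le\bar\beta,\qquad g(\beta_k,x_k)\ge\eta,\qquad \beta_k\,g(\beta_k,x_k)\le C_1\eta .\tag{6}$$

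The inverse temperature $\beta_k$ is not part of the design. It measures how long the shared scalar has to wait in stage $k$.

To interpret (6), consider the diffusion on the torus
$$dY_t=\beta(t)F(Y_t)\,dt+\sqrt2\,dB_t,\qquad Y_0\text{ uniform},\tag{7}$$
where $\beta(\cdot)$ is deterministic and piecewise constant. By Itô's formula, $E(t)=\mathbb E\phi(Y_t)$ satisfies $E'(t)=\mathbb E\,g(\beta(t),Y_t)$. Thus (6) corresponds to a mean potential that rises while $\beta E'$ stays small. Such a diffusion keeps a large gradient until it is nearly optimal.

**Lemma 3** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There is $q=q(\varepsilon,L,K)\in(0,1]$ such that, for every $\bar\beta$, there is $\iota=\iota(\bar\beta,\varepsilon,L,K)>0$ with the following property. If $t_1\ge0$ and*
$$E\le\phi^*-\varepsilon\ \text{ on }[0,t_1],\qquad 0\le\beta\le\bar\beta,\quad E'\ge0,\quad \beta E'\le\iota\ \text{ a.e. on }[0,t_1],$$
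*then $\mathbb E\,G(Y_{t_1})\ge2q$.*

Each lemma supplies the hypothesis of the other, which gives the main result.

**Theorem 1** *Fix $d$, $L$, $K$ and $\varepsilon\in(0,1)$. There are $h,\kappa,R,M,\tau^*,C$, depending only on these data, such that the following holds for every $N$ and every Markov potential game satisfying Assumptions 1 and 2. With probability at least $1-C/N$ over the seeds, the flow (3) satisfies, for all $\tau\ge\tau^*$,*
$$\phi(y(\tau))\ge\phi^*-\varepsilon,\tag{8}$$
$$\frac1N\sum_i\Big[\max_{y_i'}u_i(y_i',y_{-i}(\tau))-u_i(y(\tau))\Big]\le d(1+L)\sqrt\varepsilon .\tag{9}$$

No concavity or gradient domination is assumed. Inequality (9) bounds the average gain from arbitrary deviations within the base class, which stationarity alone does not control.

We now return to sampled gradients and local averaging.

**Assumption 3** *The matrix $W$ is doubly stochastic, with $\lambda=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_{\rm op}<1$. Given the past, each $\hat F_i$ is unbiased and has second moment at most $V$, where $V\ge1$.*

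The random-horizon estimator of [18] has this property. Its $V$ is independent of $N$ when each agent's reward and the second moment of its score function are uniformly bounded.

**Theorem 2** *In the setting of Theorem 1, let Assumption 3 also hold. There are $c_0,C>0$, depending only on $d,L,K,\varepsilon$, such that for any step size $0<\alpha\le c_0(1-\lambda)/V$, the profile $y$ after $\lceil\tau^*/\alpha\rceil$ iterations of Algorithm 1 satisfies*
$$\mathbb E\,\phi(y)\ge\phi^*-2\varepsilon-C/N .$$

Hence $O(V/(1-\lambda))$ iterations suffice, with one scalar sent per link in each iteration. This count has no other dependence on $N$.

## 5. A COORDINATION GAME WITH A TRAP

We test the hypotheses on a variant of the trap functions used in heuristic search [19]. There is one state. Each agent has two actions, one of which, $a_i^*$, is cooperative. A group $I$ of $m$ agents produces
$$f_I(a)=\prod_{i\in I}\mathbf 1\{a_i=a_i^*\}+\frac\varepsilon m\sum_{i\in I}\mathbf 1\{a_i\ne a_i^*\}.$$
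The agents are partitioned into $N/m$ groups and share the reward $(1-\gamma)\sum_If_I$. The potential is the common value, and its maximum is $\Phi^*=N/m$. The labels $a_i^*$ are uniform and independent of each other, of the policy classes, and of the initial parameters.

For the base class, let the probability of the first action be a fixed smooth periodic function of $y_i$ with range $[0,1]$. With fixed groups, Assumptions 1 and 2 hold with constants depending only on $m$. Theorem 1, applied with accuracy $\varepsilon/m$, gives $\Phi\ge(1-\varepsilon)\Phi^*$ with probability $1-O(1/N)$.

If the groups are instead redrawn uniformly in each period and are not observed, Assumption 1 still holds with the same $L$, but the interactions are no longer local.

**Theorem 3** *Fix $\varepsilon\in(0,1)$, let $m$ be large enough in terms of $\varepsilon$, and let $N$ be any multiple of $m$. Then $\mathbb E\sup_\tau\Phi\le3\varepsilon\,\Phi^*$ in each of the following cases.*

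*(i) The groups are fixed, each policy is an arbitrary $C^2$ function of its owner's parameters only, and the agents follow the exact gradient flow.*

*(ii) The groups are redrawn, and the product policies follow any continuous path along which $\Phi$ is nondecreasing. This includes the gradient flow of every networked class.*

Part (i) allows any number of private parameters and seeds. Passing from no shared scalar to one therefore raises the fraction of the optimum that gradient flow attains from nearly zero to nearly one. Part (ii) shows that Assumption 2 cannot be removed from Theorem 1, even with a different networked class.

**Remark 1** *Part (i) concerns exact gradient flow and does not cover learners that keep injecting noise, as in [10–12]. The constants in our proof of Theorem 1 grow at least exponentially with the block size, so the construction is not a practical design. Games coupled through one global aggregate, such as the lake game in [1], generally fall outside Assumption 2.*

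## 6. CONCLUSION

Letting policies depend on other agents' parameters changes what gradient play can achieve. In large Markov potential games with bounded, local interactions, one averaged scalar lets the gradient flow nearly maximize the potential over any smooth periodic base class. No independent parametrization has this guarantee. The shared scalar works by spending the gains of some agents to carry others across barriers. Whether a class of practical size can do the same remains open.

## 7. APPENDIX

### 7.1. Proof of Lemma 1

Let $f_{i,t}(y)=\mathbb E\,r_i(s_t,a_t)$. Tracing the dependence backward in time shows that $f_{i,t}$ involves only the policies of agents within distance $2t+1$ of $i$. Each such policy enters the law of the trajectory through at most $t+1$ factors. The $L^1$ bounds therefore bound every partial derivative of $f_{i,t}$ of order at most four by $C(t+1)^4$.

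The derivative $\partial_j\Phi$ equals $\sum_t\gamma^t\partial_jf_{i,t}$, where $i$ either owns $j$ or is summed over all agents. Each quantity in Assumption 1 is thus at most
$$C\sum_t\gamma^t(t+1)^4\,(d\,v(2t+1))^3<\infty .$$
Pairs $j,j'$ whose owners are more than $r$ apart arise only from terms with $4t+2>r$. Given $\chi$, choose $r$ so that these pairs contribute at most $\chi/2$ for each $j$.

Put $\chi'=\chi/(4L)$. Pick an unassigned agent, and let $U_k$ be the set of unassigned agents within distance $kr$ of it. Take the least $k$ with $|U_{k+1}|\le(1+\chi')|U_k|$. Since $(1+\chi')^k\le v(kr)$, this $k$ is bounded independently of $N$. Make $U_k$ a block, make the agents of $U_{k+1}\setminus U_k$ singleton blocks, and repeat.

At most $\chi'N$ such singletons are created. If two agents within distance $r$ lie in different blocks, one of them is such a singleton. Hence $\sum_jc_j\le\chi n/2+2L\chi'n=\chi n$. ∎

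### 7.2. Proof of Lemma 2

**Constants.** Choose $c\in(0,1)$ such that $\rho'\le1/c$ everywhere, $\rho,\rho'\ge c$ on $[\frac12,2]$, and $\rho'(\zeta)+\rho'(\zeta+2)\ge c$ on $[0,2]$. Set
$$\kappa=\frac{4\eta^2}{c^2q},\qquad \sigma_1=\frac{4\kappa}{c\eta}=\frac{16\eta}{c^3q},$$
with $\eta$ small enough that $\sigma_1<1$. Since $\rho'(0)=0$ and $\rho'(2)\ge c$, there is $\zeta_0\in(0,\frac12]$ with
$$\eta\rho'(\zeta+2)-L\rho'(\zeta)\ge\tfrac34c\eta\qquad\text{on }[0,\zeta_0].\tag{10}$$
Put $\sigma_*=2+\bar\beta/\rho(\zeta_0)$ and require $R\ge2L\sigma_*M/h$.

**The event.** Write $x_{-1}=x_0$, and omit all other terms with index $-1$. We require $|\Lambda(x_0)|\le h$ and, for all $k<M$ and $l,l'\in\{k-1,k\}$,
$$\|\xi_l\|_3\le2,\qquad|\langle F(x_{k-1}),\xi_l\rangle|\le h,\qquad\big|\langle\nabla^2\Phi(x_{k-1})\xi_l,\xi_{l'}\rangle-\mathbf 1_{l=l'}\Lambda(x_{k-1})\big|\le h.\tag{11}$$

The seed $\xi_l$ does not enter the flow before $\tau_l$. Hence $x_{k-1}$ is independent of $(\xi_{k-1},\xi_k)$. Conditionally on $x_{k-1}$, the two inner products have variance $O(1/n)$, because $\|F\|\le L$ and $\|\nabla^2\Phi\|_{\rm op}\le L$. Their means are $0$ and $\mathbf 1_{l=l'}\Lambda(x_{k-1})$, up to a clipping error below $h/2$ for small $h$.

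The variable $\Lambda(x_0)$ has mean zero by periodicity, and variance $O(1/n)$ by the Poincaré inequality. The variable $\|\xi_l\|_3^3$ has mean below 2 and variance $O(1/n)$. By Chebyshev's inequality, the event has probability at least $1-C/n$.

**Reduction to two equations.** Work on this event and assume the conclusions for all earlier stages. In stage $k$, use the variables
$$\sigma=R^k(\tau-\tau_k),\qquad\zeta=z-2k,\qquad\beta(\sigma)=\int_0^\sigma\rho(\zeta)\,d\sigma' .$$
The following estimates hold as long as $\zeta\in[0,2]$, $\beta\le\bar\beta$ and $\sigma\le\sigma_*$. We show below that $\zeta$ reaches 2 before any of these conditions fails.

For $l<k$, each coordinate of $v_l$ has moved since $\tau_{l+1}$ by at most
$$LR^l\sum_{l'>l}\sigma_*R^{-l'}\le 2L\sigma_*/R\le h/M.$$
The coordinates of $v_{k-1}$ and $v_k$ are at most $L\bar\beta+h$ in absolute value. Also $b_l=1$ for $l\le k-2$, and $b_l=0$ for $l>k$. By (4),
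$$y=x_{k-1}+\sqrt{2h}\,(b_{k-1}\xi_{k-1}+b_k\xi_k)+O(h),\tag{12}$$
where the error is $O(h)$ in every coordinate.

Thus $y$ is within $O(\sqrt h)$ of both $x_{k-1}$ and $x_k$ in $\|\cdot\|_3$. Integrating the equation for $v_k$ gives
$$v_k=\beta(\sigma)F(x_k)+O(\sqrt h),\qquad\text{and likewise}\qquad v_{k-1}=\beta_{k-1}F(x_{k-1})+O(\sqrt h).\tag{13}$$
These estimates give (5) once the stage is shown to end.

Expand $\langle F(y),\xi_l\rangle$ around $x_{k-1}$. By Assumption 1 and Hölder's inequality, the second-order remainder is at most $L\|y-x_{k-1}\|_3^2\|\xi_l\|_3=O(h)$. With (11) and (12), this gives
$$\langle F(y),\xi_l\rangle=\sqrt{2h}\,b_l\,\Lambda(x_{k-1})+O(h),\qquad l\in\{k-1,k\}.$$

Insert this and (13) into the equation for $z$, and use $2b_lb_l'=\rho_l'$. Writing $g_-=g(\beta_{k-1},x_{k-1})$ and $g(\sigma)=g(\beta(\sigma),x_k)$, we obtain
$$\frac{d\beta}{d\sigma}=\rho(\zeta),\qquad\frac{d\zeta}{d\sigma}=\frac{\omega(z)}{\kappa R^k}\Big[\rho'(\zeta+2)\,g_-+\rho'(\zeta)\,g(\sigma)+O(\sqrt h)\Big].\tag{14}$$
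Here $g_-\ge\eta$ for $k\ge1$, and the term with $g_-$ is absent for $k=0$. The function $g(\sigma)$ is nondecreasing and at least $-L$. The ratio $\omega(z)/R^k$ is at least 1, with equality for $\zeta\le\frac32$. Whenever the bracket is at least $c\eta/2$, we have $d\zeta/d\sigma\ge2/\sigma_1$.

**The scalar stays in the stage.** For $k\ge1$ and small $h$, (10) makes the bracket at least $c\eta/2$ on $[0,\zeta_0]$. So $\zeta$ passes $\zeta_0$ by time $\sigma_1$ and does not return below it.

For $k=0$, we have $\zeta(0)=1$ and $g\ge-h$. Hence $d\zeta/d\sigma\ge-O(\sqrt h)/\kappa$ whenever $\zeta\le\frac32$. For small $h$, this keeps $\zeta\ge\frac12$ up to time $\sigma_*$.

In both cases, $d\beta/d\sigma\ge\rho(\zeta_0)$ from time $\sigma_1$ on.

**The stage cannot end before $g\ge\eta$.** Consider the last passage of $\zeta$ from 1 to $\frac32$ up to its first visit to $\frac32$. During this passage, $\rho'(\zeta+2)=0$ and $dg/d\sigma=\rho(\zeta)G(x_k)\ge cq$. Let $\hat g$ be the value of $g$ at its end. Integrating (14) gives, for some $e=O(\sqrt h)$,
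$$\frac\kappa2\le\frac1c\int(g+e)_+\,d\sigma\le\frac{(\hat g+e)_+^2}{2c^2q}.$$
Therefore $\hat g\ge c\sqrt{q\kappa}-e=2\eta-e\ge\eta$.

**The stage ends soon afterwards.** Let $\sigma_0$ be the first time with $g\ge\eta$. Since $G(x_k)\ge q$, this happens no later than the time at which $\beta$ reaches $\bar\beta-1$. Thus
$$\beta(\sigma_0)\le\bar\beta-1,\qquad \sigma_0\le\sigma_1+\bar\beta/\rho(\zeta_0).$$
After $\sigma_0$ the bracket in (14) is at least $c\eta/2$. So $\zeta$ reaches 2 by time $\sigma_0+\sigma_1<\sigma_*$, and
$$\beta_k\le\beta(\sigma_0)+\sigma_1<\bar\beta,\qquad g(\beta_k,x_k)\ge\eta .$$

If $\sigma_0=0$, then $\beta_k\le\sigma_1$ and $g(\beta_k,x_k)\le L^2+L$. If $\sigma_0>0$, then $g(\sigma_0)=\eta$, so $g(\beta_k,x_k)\le\eta+L^2\sigma_1$. Since $\sigma_1=16\eta/(c^3q)$, both cases give $\beta_kg(\beta_k,x_k)\le C_1\eta$. ∎

### 7.3. Proof of Lemma 3

Let $\nu_\beta$ be the probability measure on the torus with density proportional to $e^{\beta\Phi}$. For a law $\mu$, put
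$$D_\beta(\mu)=\frac1n\mathrm{KL}(\mu\|\nu_\beta),\qquad J_\beta(\mu)=\frac1n\int\sum_j\Big(\partial_j\log\frac{d\mu}{d\nu_\beta}\Big)^2d\mu .$$
Then
$$D_\beta(\mu)=D_0(\mu)-\beta\,\mathbb E_\mu\phi+\frac1n\log\int e^{\beta\Phi}dy.\tag{15}$$
In Steps 1 and 2, $\mu$ is any law with $\mathbb E_\mu\phi\le\phi^*-\varepsilon$.

**Step 1: $\mu$ is far from every low-temperature measure.** On the box of half-width $\varepsilon/(2L)$ around a maximizer, $\phi\ge\phi^*-\varepsilon/2$. This box has volume $(\varepsilon/L)^n$. By (15),
$$D_\beta(\mu)\ge\beta\varepsilon/2-\log(L/\varepsilon)\ge1\qquad\text{for }\beta\ge\beta_*:=\frac{2(1+\log(L/\varepsilon))}{\varepsilon}.$$

**Step 2: closeness to a moderate-temperature measure forces a large gradient.** Since $\phi^*-\min\phi\ge\varepsilon$, we have $\frac1n\sum_j\|F_j\|_\infty\ge\varepsilon$. So at least $\varepsilon n/(2L)$ coordinates satisfy $\|F_j\|_\infty\ge\varepsilon/2$.

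Take the partition for $\chi=\varepsilon^2/(32L)$, and let $K_1=K(\chi)$. At most $\varepsilon n/(4L)$ coordinates have $c_j>\varepsilon/8$. Hence there are $n_1\ge\varepsilon n/(4LK_1)$ blocks that each contain a coordinate $j$ with $\|F_j\|_\infty\ge\varepsilon/2$ and $c_j\le\varepsilon/8$.

For each such block, fix one such $j$ and a maximizer of $|F_j|$. Call the block *excited* if all its coordinates are within $\varepsilon/(8L)$ of those of the maximizer. An excited block has $|F_j|\ge\varepsilon/4$, whatever the outside coordinates are.

Let $0\le\beta\le\beta_*$. Under $\nu_\beta$, the conditional density of a block given the rest is at least $e^{-\beta_*LK_1}$. Each of the $n_1$ blocks is therefore excited with conditional probability at least
$$p=\big(\varepsilon e^{-\beta_*L}/(4L)\big)^{K_1}.$$
Let $H$ count the excited blocks. Successive conditioning gives $\mathbb E_{\nu_\beta}e^{-H}\le e^{-pn_1/2}$. The variational formula for relative entropy then yields
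$$\mathbb E_\mu H\ge pn_1/2-nD_\beta(\mu).$$
Set $\delta=p\varepsilon/(16LK_1)<1$ and $q=\delta\varepsilon^2/32$. Since $G\ge(\varepsilon/4)^2H/n$, we have shown
$$\min_{0\le\beta\le\beta_*}D_\beta(\mu)\le\delta\quad\Longrightarrow\quad\mathbb E_\mu G\ge2q.\tag{16}$$

**Step 3: a logarithmic Sobolev inequality with a small defect.** Take the partition for $\chi=\delta/(8\bar\beta)$, and let $K_2=K(\chi)$. For a block $I$, put $c_I=\sum_{j\in I}c_j$ and $\Phi_I(y_I)=\Phi(y_I,0)-\Phi(0)$. Integrating mixed derivatives gives
$$|\Phi(y_I,y_{-I})-\Phi(0,y_{-I})-\Phi_I(y_I)|\le c_I .$$
Telescoping over the blocks gives $|\Phi-\Phi(0)-\sum_I\Phi_I|\le\chi n$.

Let $0\le\beta\le\bar\beta$, and let $\tilde\nu$ be the product of the block measures $\tilde\nu_I\propto e^{\beta\Phi_I}$. The log-densities of $\nu_\beta$ and $\tilde\nu$ differ by at most $2\bar\beta\chi n$. Those of $\nu_\beta(\cdot|y_{-I})$ and $\tilde\nu_I$ differ by at most $2\bar\beta c_I$.

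We use two standard facts [20]:

- Entropy tensorizes over a product measure: $\mathrm{KL}(\mu\|\tilde\nu)\le\sum_I\mathbb E_\mu\mathrm{KL}(\mu(\cdot|y_{-I})\|\tilde\nu_I)$.
- If a measure on a unit torus has a log-density with oscillation at most $A$, then relative entropy with respect to it is at most $e^A$ times relative Fisher information (Holley–Stroock).

The first fact and the density comparisons give
$$\mathrm{KL}(\mu\|\nu_\beta)\le\sum_I\mathbb E_\mu\mathrm{KL}\big(\mu(\cdot|y_{-I})\,\|\,\nu_\beta(\cdot|y_{-I})\big)+4\bar\beta\chi n .$$
Apply the second fact to each term, with $A=\bar\beta LK_2$. The expected conditional Fisher informations sum to $nJ_\beta(\mu)$, so
$$D_\beta(\mu)\le e^{\bar\beta LK_2}J_\beta(\mu)+\delta/2.\tag{17}$$

**Step 4: the diffusion stays close to a moderate-temperature measure.** Put $\iota=\frac\delta2e^{-\bar\beta LK_2}$, and let $\mu_t$ be the law of $Y_t$. On an interval where $\beta(t)=\beta$, the Fokker–Planck equation gives $\frac d{dt}D_\beta(\mu_t)=-J_\beta(\mu_t)$. By (15),
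$$\tfrac d{dt}D_0(\mu_t)=-J_{\beta(t)}(\mu_t)+\beta(t)E'(t).\tag{18}$$

The function $D(t)=\min_{0\le\beta\le\beta_*}D_\beta(\mu_t)$ is continuous, and $D(0)=0$. Suppose $D(t_1)>\delta$, and let $t_0$ be the last earlier time with $D(t_0)=\delta$. On $(t_0,t_1]$, the choice of $t_0$ and Step 1 give $D_\beta(\mu_t)>\delta$ for every $\beta\ge0$.

By (17), $J_{\beta(t)}(\mu_t)\ge\iota$ on this interval. By (18), $D_0(\mu_t)$ is nonincreasing there. Since $E$ is nondecreasing, (15) shows that every $D_\beta(\mu_t)$ with $\beta\ge0$ is nonincreasing there too. This contradicts $D(t_1)>D(t_0)$. Hence $D(t_1)\le\delta$, and (16) completes the proof. ∎

### 7.4. Proof of Theorem 1

We first prove (8) with $2\varepsilon$ in place of $\varepsilon$. Choose the constants in this order:

1. $q$ from Lemma 3, then $\bar\beta=1+(L+1)/q$, then $\iota$;
2. $\eta$ small enough for Lemma 2 and with $C_1\eta\le\iota/2$, which fixes $\kappa$ and $\sigma_*$;
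3. $T=3L/\eta$ and $\tau^*=2\sigma_*$;
4. $h$ small, then $M=\lceil T/h\rceil$, then $R$ large.

**Comparison with deterministic schedules.** The numbers $\beta_k$ are random, so we treat all possible schedules at once. For each $\tilde\beta$ in the finite set $(h\mathbb Z\cap[0,\bar\beta])^M$, define
$$X_0=x_0,\qquad X_{k+1}=X_k+h\tilde\beta_kF(X_k)+\sqrt{2h}\,\xi_k .$$
Let $Y$ solve (7) with $\beta(t)=\tilde\beta_{\lfloor t/h\rfloor}$ and $Y_0=x_0$. Couple it so that the unclipped seeds are the normalized Brownian increments.

The drift is bounded and Lipschitz, and the clipping error is $O(h^2)$ in root mean square. Each step therefore adds an error $O(h^{3/2})$ in root mean square. Grönwall's inequality gives
$$\mathbb E\|Y_t-X_k\|=O(\sqrt h)\qquad\text{for }t\in[0,Mh],\ |t-kh|\le h.$$

The vector $X_k$ is a Lipschitz function of $x_0$ and the unclipped seeds, with a constant independent of $n$. For $f\in\{\phi,G,\Lambda\}$, the Poincaré inequality for uniform and Gaussian product measures thus gives $\operatorname{Var}f(X_k)\le C/n$. By a union bound, with probability at least $1-C/n$,
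$$f(X_k)=\mathbb Ef(Y_t)+O(\sqrt h)\tag{19}$$
holds for all such $f$, all schedules, all $k\le M$ and all $t\in[0,Mh]$ with $|t-kh|\le h$. For each schedule, the expectation on the right is a deterministic number. We work on this event and on the event of Lemma 2.

**Induction.** Suppose that $\phi(y(\tau))<\phi^*-2\varepsilon$ for all $\tau\le\tau^*$. We show that $G(x_k)\ge q$ for every $k\le M$.

Assume this for all $l<k$. By Lemma 2, stages $0,\dots,k-1$ end by time $\sum_l\sigma_*R^{-l}\le\tau^*$. Round $\beta_0,\dots,\beta_{k-1}$ down to the grid and pad with zeros to get a schedule $\tilde\beta$. By (5) and Grönwall's inequality, $\|x_l-X_l\|=O(\sqrt h)$ for $l\le k$.

For $l<k$, $t\in(lh,(l+1)h)$ and small $h$, equations (5), (6) and (19) give
$$E(t)=\phi(y(\tau_l))+O(\sqrt h)\le\phi^*-\varepsilon,$$
$$E'(t)=g(\beta_l,x_l)+O(\sqrt h)\ge\eta/2,\qquad\tilde\beta_lE'(t)\le C_1\eta+O(\sqrt h)\le\iota .$$
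The bound $E(0)\le\phi^*-\varepsilon$ also holds when $k=0$, since $y(0)=x_0+O(\sqrt h)$. Lemma 3 gives $\mathbb E\,G(Y_{kh})\ge2q$. By (19), $G(x_k)\ge2q-O(\sqrt h)\ge q$, which completes the induction.

At $k=M$ we obtain $E(Mh)-E(0)\ge\eta T/2>L$. This contradicts $\phi^*-\min\phi\le L$. So $\phi$ reaches $\phi^*-2\varepsilon$ by time $\tau^*$, and it stays above this level because the flow is monotone. Replacing $\varepsilon$ by $\varepsilon/2$ proves (8).

**Deviations.** Let $\Delta_i$ be the bracket in (9). Let each agent switch to a best response, independently with probability $\sqrt\varepsilon$. A lone switch by agent $i$ raises $\Phi$ by $\Delta_i$. Simultaneous switches add an error of at most $\sum\|\partial_{jj'}\Phi\|_\infty$, summed over coordinates owned by distinct switching agents. Taking expectations and using (8),
$$\sqrt\varepsilon\sum_i\Delta_i-\varepsilon Ln\le\varepsilon n ,$$
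which is (9). ∎

### 7.5. Proof of Theorem 2

Condition on the seeds, and take $c_0\le1$. In this proof, $C$ may depend on all the constants of Theorem 1, but not on $N,V,\lambda,\alpha$ or $c_0$. We consider iterations with $\alpha t\le\tau^*+1$, and all norms are normalized by the number of agents.

The seeds are bounded, and the functions $b_k\circ Z$ have bounded first and second derivatives. Each $\theta_i$ has bounded drift and a martingale part with second moment at most $C\alpha V$. Hence $\mathbb E|\theta_i|^2\le C$, and $\mathbb E|\tilde w_i-w_i|^2\le C\alpha^2V$.

Averaging preserves the mean $\bar w$ of the scalars and contracts their deviations from it by $\lambda$. Therefore
$$(\mathbb E\|w-\bar w\mathbf 1\|^2)^{1/2}\le C\alpha\sqrt V/(1-\lambda)\le Cc_0 .$$

Let $(\theta^\circ,w^\circ)$ be the flow (3). Its coordinates are bounded by $C$ on this horizon. Consequently $y_i$ and its parameter derivatives differ from their values along the flow by at most $C(|\theta_i-\theta_i^\circ|+|w_i-w^\circ|)$. Since $F$ is bounded and Lipschitz, the mean update direction of $(\theta,\bar w)$ differs from the vector field of the flow by at most $C(\|\theta-\theta^\circ\|+\|w-w^\circ\mathbf 1\|)$.

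Let $e_t$ be the root mean square distance between $(\theta,\bar w)$ at iteration $t$ and the flow at time $\alpha t$. Summing the drift, discretization and martingale errors gives
$$e_t\le C\alpha\sum_{t'<t}(e_{t'}+c_0+\alpha)+C\sqrt{\alpha V}.$$
By Grönwall's inequality, $e_t\le C\sqrt{c_0}$. For small $c_0$, the expected value of $\phi$ is therefore within $\varepsilon$ of its value along the flow. Average over the seeds and apply Theorem 1. Its exceptional event costs at most $CL/N$. ∎

### 7.6. Proof of Theorem 3

Let $p_i$ be the probability that agent $i$ plays $a_i^*$. Given the initial policies, the numbers $p_i(0)$ are independent with mean $\frac12$, because the labels are uniform.

*(i)* For $i\in I$, the chain rule gives
$$\dot p_i=|\nabla_{\theta_i}p_i|^2\Big(\prod_{i'\in I\setminus\{i\}}p_{i'}-\frac\varepsilon m\Big).$$
If all $m$ products in a group start below $\varepsilon/m$, then every $p_i$ in that group is nonincreasing for all time. The group's expected output then never exceeds $\varepsilon/m+\varepsilon\le2\varepsilon$.

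Each initial product has mean $2^{1-m}$. By Markov's inequality and a union bound, the condition fails with probability at most $m^22^{1-m}/\varepsilon$, which is at most $\varepsilon$ for large $m$. Since $f_I\le1$, summing over the groups proves the claim.

*(ii)* Let $\bar p=\frac1N\sum_ip_i$. By Maclaurin's inequality, the average of $\prod_{i\in I}p_i$ over all $m$-subsets $I$ is at most $\bar p^{\,m}$. Hence
$$\varepsilon(1-\bar p)\le\Phi/\Phi^*\le\bar p^{\,m}+\varepsilon(1-\bar p).$$
By Hoeffding's inequality, $\bar p(0)\le\frac23$ except with probability $e^{-N/18}\le\varepsilon$. In that case $\Phi/\Phi^*\ge\varepsilon/3$ initially, and hence at all times.

At $\bar p=\frac34$, the upper bound is $(3/4)^m+\varepsilon/4$, which is below $\varepsilon/3$ for large $m$. So the path never reaches $\bar p=\frac34$, and $\Phi/\Phi^*\le2\varepsilon$ throughout. Adding the exceptional probability proves the claim. ∎
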